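# The AdamW-PMA Regret Bound: A Disproof and Two Short Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. [2025] state an $O(\sqrt T)$ regret bound for AdamW-PMA on a fixed convex objective. That theorem cannot be given a simpler proof, because it is false. A two-point orbit refutes it in a few lines. A planar construction then gives linear regret for every period length and all admissible momentum parameters, even if the learning rate decays as $1/\sqrt t$. We prove two corrected theorems, both with the decaying rate. The first keeps the assumptions on the objective and takes a running maximum of the denominator. Its proof is one telescoping sum. The second leaves the denominator unchanged, and gives $o(T)$ regret for each differentiable convex objective and $O(\sqrt T)$ regret for smooth ones. The general counterexample and both repairs rest on one elementary description of the averaging weights.

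## 1 INTRODUCTION

The Periodical Moving Average (PMA) of Liu et al. [2025] divides training into periods of $K$ steps. It averages gradients uniformly within a period and discounts them once per period. The main theoretical result of that paper, its Theorem 1, is a regret bound for the resulting optimizer, AdamW-PMA.

This bound meets two separate obstacles. A constant learning rate lets the iterates oscillate forever. Also, the second moment forgets large gradients, which can bias the direction of travel however small the steps become. The second effect is well known for losses that change over time [Reddi et al., 2018]. We show that it occurs for one fixed objective with exact gradients, which is the setting of the claim.

We therefore **do not prove the stated theorem; we disprove it and prove replacements.**

- The stated inequality fails on a one-dimensional Huber function (§3.3). Its order $\sqrt T$ fails for all admissible momentum parameters, so changing the constants cannot save it (Theorem 1).
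- A decaying rate and a running maximum restore $O(\sqrt T)$ regret without smoothness (Theorem 2).
- A decaying rate alone gives a bound in terms of the modulus of continuity of the gradient, with no factor $1/\epsilon$ and no restriction on the base learning rate (Theorem 3).

No lemma of Liu et al. is used.

## 2 PRELIMINARIES

### 2.1 BACKGROUND: THE ALGORITHM

Write $n=(t-1)K+\tau$ with $1\le\tau\le K$, and put $x_n=x_{t,\tau}\in\mathbb R^d$ and $g_n=\nabla f(x_n)$. Vector operations are coordinatewise. Starting from $m_0=v_0=0$, the moments are

$$
m_n=a_n(\beta_1)m_{n-1}+\frac{1-\beta_1}{k_n}g_n,\qquad
v_n=a_n(\beta_2)v_{n-1}+\frac{1-\beta_2}{k_n}g_n^2,
$$

where $k_n=\min(\tau+1,K)$ and

$$
a_n(\beta)=\begin{cases}\kappa/2,&\tau=1<K,\\ \tau/(\tau+1),&1<\tau<K,\\ \beta,&\tau=K.\end{cases}
$$

The text of Liu et al. multiplies the stored moments by $K$ after each large step, which means $\kappa=K$. Their pseudocode rescales only the debiased copies, which means $\kappa=1$. Our results cover both readings.

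With $\hat m_n=m_n/(1-\beta_1^t)$, $\hat v_n=v_n/(1-\beta_2^t)$ and $\epsilon>0$, the update is

$$
x_{n+1}=x_n-\eta_n\frac{\hat m_n}{\sqrt{\hat v_n}+\epsilon}.\tag{1}
$$

As in their proof, weight decay is zero and the debiasing exponent is the period index. Their pseudocode has the exponent $\lfloor n/K\rfloor$, which divides by zero for $n<K$. Our theorems hold for any positive integer exponents.

The *constant schedule*, which is theirs, has $\eta_n=\gamma$ for $\tau=K$ and $\eta_n=\gamma/\sqrt K$ otherwise. The *decaying schedule* divides these rates by $\sqrt t$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $K,\beta_1,\beta_2$. Put $\alpha_n=1$ for the constant schedule and $\alpha_n=n^{-1/2}$ for the decaying one. The theorems use only that

$$
c\gamma\alpha_n\le\eta_n\le C\gamma\alpha_n.\tag{2}
$$

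### 2.2 THE CLAIMED BOUND

Let $x^*$ minimize $f$, and define

$$
\Delta_n=f(x_n)-f(x^*),\qquad R_\tau(T)=\sum_{t=1}^T\Delta_{(t-1)K+\tau}.
$$

Theorem 1 of Liu et al. assumes that $f$ is convex with $\|\nabla f\|_2\le G$ and $\|\nabla f\|_\infty\le G_\infty$. It also assumes that the first $KT$ iterates have diameter at most $D$ in $\ell_2$ and $D_\infty$ in $\ell_\infty$, and that $\sqrt{1-\beta_2}\le1-\beta_1$. It asserts

$$
R_K(T)\le\frac{\sqrt KD^2}{2\gamma(1-\beta_1)}\sum_{i=1}^d\sqrt{T\hat v_{KT,i}}
+\frac{(1+\gamma)K^{3/2}G_\infty}{2(1-\beta_1)}\sum_{i=1}^d\|g_{1:KT,i}\|_2
+\frac{D_\infty^2G_\infty(K-1)}{2(1-\beta_1)}.\tag{3}
$$

Their Assumption 5 also bounds the distance from the iterates to $x^*$. Our counterexamples satisfy that assumption, and our upper bounds use it.

The condition on the momentum parameters implies $1-\beta_2\le1-\beta_1$. From now on we assume only

$$0\le\beta_1\le\beta_2<1.$$

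This larger range includes the pair $(0.9,0.95)$ used in their experiments.

### 2.3 THE GAP IN THE PUBLISHED PROOF

The last display of their Appendix D replaces $\sum_{i=1}^d\sum_{t=1}^T\sqrt{v_{T,K,i}}$ by $G_\infty$, losing a factor $dT$. The same display telescopes squared distances against the weights $\sqrt{v_{t,K,i}}$, which need not be monotone. The counterexamples below show that no other argument can establish (3).

## 3 METHODOLOGY: AVERAGING WEIGHTS

### 3.1 HIGH-LEVEL IDEA

We treat large and small steps together. Three facts about the averages suffice: the current gradient has weight bounded below, the first-moment weights are dominated by the second-moment weights, and old weights decay geometrically. As a result, the averages mostly contain gradients taken close to the current point.

### 3.2 DETAILED ESTIMATES

Put $b=1-\beta_2$ and $S=K^2/b$, and read $0^0$ as $1$.

**Lemma 1.** *We have $\hat m_n=\sum_{j\le n}p_{nj}g_j$ and $\hat v_n=\sum_{j\le n}q_{nj}g_j^2$, with nonnegative scalar weights satisfying*

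$$
p_{nn}\ge b/K,\qquad p_{nj}\le q_{nj}/b,\qquad p_{nj},\,q_{nj}\le K\beta_2^{\lfloor(n-j)/K\rfloor}.
$$

*Proof.* Unrolling the recursions shows that $p_{nj}$ and $q_{nj}$ are the values at $\beta_1$ and $\beta_2$ of

$$
\frac{1-\beta}{1-\beta^t}\cdot\frac1{k_j}\prod_{l=j+1}^na_l(\beta).
$$

The first factor lies in $[1-\beta,1]$, and the product is nondecreasing in $\beta$. This gives the first two bounds. For the third, any $K$ consecutive factors multiply to $\kappa\beta/K\le\beta$, and any shorter run multiplies to at most $K$. ∎

In particular, each row of weights sums to at most $S$. Row and column sums remain at most $C$ after the weights are multiplied by $(n+1-j)^2$.

**Lemma 2.** *We have $|\hat m_n|\le(K/b)\sqrt{\hat v_n}$ and, for $j\le n$,*

$$
\|x_{n+1}-x_j\|_\infty\le C\gamma(n+1-j)\alpha_n.\tag{4}
$$

*This remains true if the denominator in (1) is increased.*

*Proof.* Cauchy–Schwarz gives $\hat m_n^2\le S\sum_jp_{nj}g_j^2\le(S/b)\hat v_n$. Step $k$ therefore has length at most $C\gamma\alpha_k$ in each coordinate. Now use

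$$
\sum_{k=j}^n\alpha_k\le2(n+1-j)\alpha_n.\tag{5}
$$

This is immediate for the constant schedule. For the decaying one, it follows from $\sum_{k=j}^nk^{-1/2}\le2(\sqrt n-\sqrt{j-1})$. ∎

### 3.3 CASE STUDY: A TWO-POINT DISPROOF

Take the constant schedule with $K=1$, $\beta_1=0$ and any $\beta_2\in[0,1)$. These parameters satisfy the hypothesis of (3). Put $a=\gamma/(2+2\epsilon)$, start at $x_1=a$, and let

$$
f(x)=\begin{cases}x^2/(2a),&|x|\le a,\\|x|-a/2,&|x|\ge a.\end{cases}
$$

By induction, $\hat m_n=g_n=(-1)^{n-1}$, $\hat v_n=1$ and $x_n=(-1)^{n-1}a$. The assumptions hold with $G=G_\infty=1$ and $D=D_\infty=2a$, and (3) becomes

$$
\frac{aT}2\le\Big(\frac{2a^2}\gamma+\frac{1+\gamma}2\Big)\sqrt T.
$$

This is false for large $T$. For instance, $\gamma=4$ and $\epsilon=1$ give $T/2\le3\sqrt T$, which fails at $T=37$. The example also works with $\epsilon=0$.

## 4 THEORETICAL ANALYSIS

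### 4.1 NONCONVERGENCE ANALYSIS

The failure does not depend on $K=1$, on zero momentum, or on a constant rate.

**Theorem 1.** *Fix $K\ge1$, $0\le\beta_1\le\beta_2<1$, $\gamma,\epsilon>0$, and either schedule. There are constants $G,D$ with the following property. For every $T$ there is a convex $f:\mathbb R^2\to\mathbb R$ with Lipschitz gradient, $\|\nabla f\|_2\le G$, and a minimizer $x^*$, such that the run started at $(1,0)$ satisfies*

$$
\operatorname{diam}_2\{x^*,x_1,\dots,x_{KT+1}\}\le D,\qquad R_\tau(T)\ge T/4\quad(1\le\tau\le K).
$$

The proof is in Appendix A. Since $\hat v_{n,i}\le SG^2$, the right side of (3) is $O(\sqrt T)$ on these instances. Hence (3) fails even after multiplication by any function of $G$, $D$ and the hyperparameters.

The Lipschitz constant of the gradient, which (3) does not involve, depends on $T$. If subgradients are allowed, the proof gives one piecewise linear function that works for all $T$. The case $K=1$ is ordinary Adam.

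### 4.2 CONVERGENCE ANALYSIS

**Assumption 1.** *The objective $f$ is convex and differentiable, $\|\nabla f\|_\infty\le G_\infty$, and $x_1,\dots,x_{KT}$ lie in the box $X=\{x:\|x-x^*\|_\infty\le D_\infty\}$, where $D_\infty>0$.*

The first repair uses the running maximum of AMSGrad [Reddi et al., 2018].

**Theorem 2.** *Use the decaying schedule, and replace the denominator in (1) by $H_n=\epsilon+\max_{k\le n}\sqrt{\hat v_k}$. Under Assumption 1,*

$$
\begin{aligned}
\sum_{\tau=1}^KR_\tau(T)&\le C\Big[\frac{D_\infty^2\sqrt T}{\gamma}\sum_{i=1}^dH_{KT,i}+\gamma\sum_{n=1}^{KT}\frac{\|g_n\|_1}{\sqrt n}\Big]\\
&\le Cd\Big[\frac{(G_\infty+\epsilon)D_\infty^2}\gamma+\gamma G_\infty\Big]\sqrt T.
\end{aligned}
$$

The proof is in Appendix B.

The second repair keeps (1). Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with

$$
\|\nabla f(x)-\nabla f(y)\|_\infty\le\omega(\|x-y\|_\infty)\qquad(x,y\in X).
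$$

**Theorem 3.** *Use (1) with the decaying schedule. Under Assumption 1,*

$$
\sum_{\tau=1}^KR_\tau(T)\le Cd\Big[G_\infty D_\infty+\frac{(G_\infty+\epsilon)D_\infty^2}{\gamma}\sqrt T+D_\infty\sum_{t=1}^T\omega\Big(\frac\gamma{\sqrt t}\Big)\Big].
$$

**Corollary 1.** *In Theorem 3, suppose all iterates stay in $X$. Then $R_\tau(T)=o(T)$. If $\nabla f$ is also Lipschitz on $X$, then $R_\tau(T)=O(\sqrt T)$.*

Both are proved in Appendix C.

Neither added hypothesis can simply be dropped from the $O(\sqrt T)$ guarantee for (1). Section 3.3 shows that smoothness without decay is insufficient. Theorem 1 shows that decay without control of $\omega$ gives no sublinear bound uniform over objectives.

The order $\sqrt T$ is sharp for both repairs, even over 1-smooth objectives. Take $d=1$, $x_1=1$ and $f'(x)=\max(-\delta,\min(x,\delta))$. The first $KT$ steps have total length at most $C\gamma\delta\sqrt T/\epsilon$. Choose $\delta=\delta_0/\sqrt T$, with $\delta_0\le1/2$ small enough to make this length at most $1/2$. Then $\Delta_n\ge\delta/4$ for $n\le KT$, so $R_\tau(T)\ge\delta_0\sqrt T/4$.

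### 4.3 RESOURCE OVERHEAD ANALYSIS

Theorem 2 requires one extra vector of length $d$. Theorem 3 changes only a scalar schedule and needs no extra memory.

## 5 RELATED WORK

**Counterexamples for Adam.** The bound (3) is modeled on that of Kingma and Ba [2015]. Reddi et al. [2018] showed that rare large gradients can give Adam linear regret, and Heilman and Mohanty [2026] covered all pairs of momentum parameters. These examples use changing or random losses, so they do not directly refute a claim about one fixed objective. Bock and Weiß [2022] found two-cycles of Adam with a constant rate on quadratics. Section 3.3 is an elementary instance of that phenomenon.

**Fixed Nonsmooth Objectives.** Karimireddy et al. [2019] trapped sign descent near a ridge of a planar convex function. Parshakova et al. [2026] gave counterexamples for signed momentum and Muon. Theorem 1 combines the ridge geometry with the rare large gradients of Reddi et al. The additional step is to show that the trajectory itself generates those gradients often enough, while remaining bounded without projection.

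**Convergence Proofs.** Theorem 2 uses the standard telescoping argument of online gradient descent [Zinkevich, 2003]. Its closest predecessor is Alacaoglu et al. [2020], who obtained $O(\sqrt T)$ online regret for AMSGrad with constant momentum. Here the inequality $\Delta_j\ge0$, available for a fixed objective, lets us handle the periodic weights directly. Comparing old gradients with the current one, as in Theorem 3, is familiar from Défossez et al. [2022]. Li et al. [2023] and Vaswani et al. [2026] analyze deterministic Adam under generalized smoothness conditions.

## 6 CONCLUSION

The published regret bound for AdamW-PMA is false, and a decaying learning rate does not rescue it under its stated assumptions. Decay does restore the order $\sqrt T$ when combined with either a monotone denominator or a Lipschitz gradient. Neither proof needs separate estimates for large and small steps.

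## LIMITATIONS

Theorems 2 and 3 are corrected statements and do not recover the constants in (3). We have not optimized their dependence on $K,\beta_1,\beta_2$. Like the original analysis, they assume exact gradients, bounded iterates and zero weight decay.

The last restriction matters. With weight decay $0<\lambda\le1/\gamma$, the first bound of Lemma 2 gives $\|x_n\|_\infty\le\max(\|x_1\|_\infty,K/(b\lambda))$ by induction, so distant minimizers are unreachable; compare Xie and Li [2024]. Our results do not bear on the empirical findings of Liu et al.

## A PROOF OF THEOREM 1

In this appendix, $c$ and $C$ may also depend on $\gamma$ and $\epsilon$. They never depend on $n$, $T$ or the parameter $\Lambda\ge3$, which we take sufficiently large.

Write $x=(u,y)$, $z=u+y/\Lambda$ and $s_+=\max(s,0)$. Consider

$$
F(u,y)=-z+(\Lambda+1)z_++(1-y/\Lambda)_++2(-y)_+.\tag{6}
$$

This function is convex and nonnegative, and it vanishes at $(-1,\Lambda)$. Run (1) from $(1,0)$ with the subgradients

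$$
g^u=\begin{cases}\Lambda,&z>0,\\-1,&z\le0,\end{cases}\qquad
g^y=\frac{g^u-\mathbf 1[y<\Lambda]}\Lambda-2\cdot\mathbf 1[y<0]\in[-3,1].
$$

Call $n$ a *spike* if $z_n>0$. In particular, $n=1$ is a spike. We will show that spikes occur every $O(\log\Lambda)$ steps, and that each pushes $y$ down by more than it can recover before the next.

By Lemma 2, step $n$ changes each of $u,y,z$ by at most $C\alpha_n\le C$. By Lemma 1, there is an integer $1\le W\le C\log\Lambda$ such that, for all $n$,

$$
\sum_{j\le n-W}p_{nj}\le\Lambda^{-2},\qquad\sum_{j\le n-W}q_{nj}\le\Lambda^{-2}.
$$

Call $\{n-W+1,\dots,n\}$ the *window* of $n$.

**Step 1: spikes are frequent.** If the window of $n\ge W$ has no spike, then $\hat m_n^u\le-b/K+1/\Lambda$ and $\hat v_n^u\le S+1$. So $u$ increases by at least $c\alpha_n$. Since $y/\Lambda$ changes by at most $C\alpha_n/\Lambda$, for large $\Lambda$ we get

$$
z_{n+1}-z_n\ge c\alpha_n.\tag{7}
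$$

Suppose $n$ is a spike and $n+1,\dots,n+\ell$ are not, where $\ell\ge W$. Put $A_\ell=\sum_{k=n}^{n+\ell-1}\alpha_k$. Applying (7) from step $n+W$ onward gives

$$
0>z_{n+\ell}-z_n\ge c(A_\ell-A_W)-CA_W,
$$

so $A_\ell\le CA_W$. On the other hand, $(n+\ell-1)/(n+W-1)\le\ell/W$ and (5) give, for either schedule,

$$
A_\ell\ge\ell\alpha_{n+\ell-1}\ge\sqrt{\ell W}\,\alpha_{n+W-1}\ge\tfrac12\sqrt{\ell/W}\,A_W.
$$

Thus $\ell\le CW$. There is therefore an integer $J$ with $W\le J\le C\log\Lambda$ such that any $J$ consecutive indices contain a spike.

**Step 2: $z$ is bounded.** Step 1 gives $z_n\ge-CJ$. At a spike, $\hat m_n^u\ge b\Lambda/K-S$ and $\hat v_n^u\le S\Lambda^2$. For large $\Lambda$, both $u$ and $z$ then decrease by at least $c\alpha_n$. Hence $z_n\le C$ for all $n$.

**Step 3: $y\ge-CW$.** If $y<0$ throughout the window of $n$, then $g^y\le-1$ there. It follows that $\hat m_n^y\le-b/K+\Lambda^{-2}<0$, so $y$ increases at step $n$. Each run of negative values starts within $C$ of zero and can descend for at most $W$ steps.

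**Step 4: $y\le CJ$.** Suppose $y\ge0$ throughout the window of $n$. In that window, $g_j^y\ge\mathbf 1[j\text{ is a spike}]-2/\Lambda$. Therefore

$$
\hat m_n^y\ge\frac bK\mathbf 1[n\text{ is a spike}]-\frac{2S}\Lambda-\frac3{\Lambda^2}.
$$

The denominator for $y$ lies in $[\epsilon,3\sqrt S+\epsilon]$. Consequently,

$$
y_{n+1}-y_n\le\begin{cases}-c\alpha_n,&n\text{ is a spike},\\ C\alpha_n/\Lambda,&\text{otherwise}.\end{cases}
$$

Let $I$ be a maximal interval of indices on which $y\ge0$, and let $n_0$ be its first element. Then $y_{n_0}\le C$. If $n<n'$ are consecutive spikes in $I$ with $n\ge n_0+W$, the monotonicity of $\alpha$ gives

$$
y_{n'}-y_n\le\alpha_n(-c+CJ/\Lambda)\le0
$$

for large $\Lambda$.

Now take $k\in I$. If $[n_0+W,k]$ has no spike, then $k\le n_0+W+J$, so $y_k\le CJ$. Otherwise $y\le CJ$ at the first spike in that interval, and hence also at the last. The last is within $J$ steps of $k$, so again $y_k\le CJ$.

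Fix $\Lambda$ large enough for the preceding steps and for $CJ\le\Lambda/2$. The whole trajectory is bounded, and

$$
F(x_n)\ge1-y_n/\Lambda\ge\tfrac12\qquad\text{for all }n.
$$

**Step 5: smoothing.** Given $T$, choose $0<\delta\le1/(2\Lambda+8)$ smaller than every positive number among $z_n$, $1-y_n/\Lambda$ and $-y_n$ for $n\le KT$. Define $h$ by $h(0)=0$ and $h'(s)=\min(1,s_+/\delta)$. Obtain $f$ from (6) by replacing each of the three positive parts by $h$.

The function $f$ is convex, its gradient is Lipschitz, and $\|\nabla f\|_2\le2\Lambda$. At $x_1,\dots,x_{KT}$ its gradients equal the subgradients used above, so the first $KT$ updates are unchanged.

It has a minimizer at $z=\delta/(\Lambda+1)$, $y=\Lambda$, which is within distance $1$ of $(-1,\Lambda)$. Thus $G$ and $D$ can be chosen independently of $T$.

Finally, $s_+-\delta/2\le h(s)\le s_+$ gives $F-\frac14\le f\le F$. Hence $\min f\le0$ and $f(x_n)-\min f\ge\frac14$ for all $n\le KT$. ∎

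## B PROOF OF THEOREM 2

Let $N=KT$. Since $\eta_n\hat m_n=H_n(x_n-x_{n+1})$, in each coordinate we have

$$
2\eta_n\hat m_n(x_{n+1}-x^*)\le H_n\big[(x_n-x^*)^2-(x_{n+1}-x^*)^2\big].
$$

Multiply by $\sqrt n$ and sum. The weights $\sqrt nH_n$ are nondecreasing, so summation by parts gives

$$
\sum_{n=1}^N\sqrt n\,\eta_n\langle\hat m_n,x_{n+1}-x^*\rangle\le\frac{D_\infty^2\sqrt N}2\sum_{i=1}^dH_{N,i}.\tag{8}
$$

For $j\le n$, convexity and (4) give

$$
\langle g_j,x_{n+1}-x^*\rangle\ge\Delta_j-C\gamma(n+1-j)\frac{\|g_j\|_1}{\sqrt j}.
$$

Sum with weights $p_{nj}$ and discard the nonnegative terms $p_{nj}\Delta_j$ for $j<n$:

$$
\langle\hat m_n,x_{n+1}-x^*\rangle\ge\frac bK\Delta_n-C\gamma\sum_{j\le n}p_{nj}(n+1-j)\frac{\|g_j\|_1}{\sqrt j}.
$$

Insert this in (8). We have $c\gamma\le\sqrt n\,\eta_n\le C\gamma$ by (2), and $\sum_{n\ge j}p_{nj}(n+1-j)\le C$ by Lemma 1. Therefore

$$
c\gamma\sum_{n=1}^N\Delta_n\le\frac{D_\infty^2\sqrt N}2\sum_{i=1}^dH_{N,i}+C\gamma^2\sum_{j=1}^N\frac{\|g_j\|_1}{\sqrt j}.
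$$

This is the first bound. The second follows from $H_{N,i}\le\sqrt SG_\infty+\epsilon$ and $\sum_{j\le N}j^{-1/2}\le2\sqrt N$. ∎

## C PROOF OF THEOREM 3

We begin with an estimate for one coordinate.

**Lemma 3.** *Let $r,\epsilon>0$, $\sigma\ge0$ and $B\ge1$. Suppose real numbers $g,m,P$ satisfy*

$$
B^{-1}\le P\le B,\qquad|m-Pg|\le Br,\qquad\sigma\le B(|g|+r),\qquad|m|\le B\sigma.
$$

*Then, with constants depending only on $B$,*

$$
\frac{gm}{\sigma+\epsilon}\ge\frac r{r+\epsilon}\,(c|g|-Cr).
$$

*Proof.* If $|g|\ge2B^2r$, then $gm\ge g^2/(2B)$ and $\sigma\le2B|g|$. Hence

$$
\frac{gm}{\sigma+\epsilon}\ge c\frac{g^2}{|g|+\epsilon}\ge c|g|\frac r{r+\epsilon}.
$$

Otherwise $|g|,|m|\le Cr$, and

$$
\frac{|gm|}{\sigma+\epsilon}\le Cr\min(1,r/\epsilon)\le2Cr\frac r{r+\epsilon}.
$$

Since $|g|\le2B^2r$ in this case, the claim follows after increasing $C$. ∎

*Proof of Theorem 3.* Let $N=KT$. For a number $\rho>0$ chosen below, put

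$$
r_n=\omega(\gamma/\sqrt n)+\rho/\sqrt n,\qquad w_n=\sqrt n\,(1+\epsilon/r_n),\qquad w_0=0.
$$

Concavity and nonnegativity give $\omega(as)\le a\omega(s)$ for $a\ge1$. By (4), for $j\le n<N$,

$$
\|g_j-g_{n+1}\|_\infty\le C(n+1-j)r_n.
$$

Let $P_n=\sum_jp_{nj}\in[b/K,S]$. Lemma 1 and the triangle inequalities in weighted $\ell_1$ and $\ell_2$ give, coordinatewise,

$$
|\hat m_n-P_ng_{n+1}|\le Cr_n,\qquad\sqrt{\hat v_n}\le C(|g_{n+1}|+r_n).
$$

Together with Lemma 2, these are the hypotheses of Lemma 3. Convexity at $x_{n+1}$ and (2) now yield

$$
\Delta_n-\Delta_{n+1}\ge\langle g_{n+1},x_n-x_{n+1}\rangle\ge\frac\gamma{w_n}\big(c\|g_{n+1}\|_1-Cdr_n\big).
$$

Since $\Delta_{n+1}\le D_\infty\|g_{n+1}\|_1$, we obtain

$$
\Delta_{n+1}\le\frac{C_1D_\infty}\gamma w_n(\Delta_n-\Delta_{n+1})+CdD_\infty r_n,\tag{9}
$$

where $C_1$ and $C$ depend only on $K,\beta_1,\beta_2$. Choose $\rho=2C_1\epsilon D_\infty/\gamma$.

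The sequence $\sqrt n\,r_n$ is at least $\rho$, and it is nondecreasing by concavity of $\omega$. Writing $w_n=\sqrt n+\epsilon n/(\sqrt n\,r_n)$ shows that

$$
w_n-w_{n-1}\le\sqrt n-\sqrt{n-1}+\epsilon/\rho.
$$

Let $E=\sum_{n\le N}\Delta_n$. Since $0\le\Delta_n\le dG_\infty D_\infty$, summation by parts gives

$$
\sum_{n<N}w_n(\Delta_n-\Delta_{n+1})\le\sum_{n<N}(w_n-w_{n-1})\Delta_n\le dG_\infty D_\infty\sqrt N+\frac\epsilon\rho E.
$$

Summing (9) therefore gives

$$
E\le dG_\infty D_\infty+\frac{C_1dG_\infty D_\infty^2}\gamma\sqrt N+\frac E2+CdD_\infty\sum_{n<N}r_n.
$$

Move $E/2$ to the left. The theorem follows from $\sum_{n<N}r_n\le K\sum_{t\le T}\omega(\gamma/\sqrt t)+2\rho\sqrt N$. ∎

*Proof of Corollary 1.* A differentiable convex function on $\mathbb R^d$ has a continuous gradient [Rockafellar, 1970, Corollary 25.5.1]. So $\nabla f$ is bounded and uniformly continuous on $X$. For each $\delta>0$ there is then $L_\delta\ge0$ with

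$$
\|\nabla f(x)-\nabla f(y)\|_\infty\le\delta+L_\delta\|x-y\|_\infty\qquad(x,y\in X).
$$

Theorem 3 with $\omega(s)=\delta+L_\delta s$ gives $\limsup_TR_\tau(T)/T\le CdD_\infty\delta$. Letting $\delta\to0$ proves the first assertion. For the second, take $\omega(s)=Ls$, where $L$ is a Lipschitz constant of $\nabla f$ on $X$ in the $\ell_\infty$ norm. ∎
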